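# A Uniform Improvement of the Gilbert–Varshamov Bound for Linear Codes up to the Plotkin Point

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed relative distance, linear codes are known to exceed the Gilbert–Varshamov (GV) bound by a factor of order $n$. The known constants tend to zero as the relative distance approaches the Plotkin point $1-1/q$. We determine how large an improvement holds uniformly up to that point.

Fix $q$ and $\delta_0>0$, let $\delta_0n+1\le d\le(1-1/q)n$, and write $d-1=(1-\varepsilon)(1-1/q)n$. For large $n$, we show that an $[n,k,d]_q$ linear code exists whenever
$$\frac{q^k-1}{q-1}\le\frac{c\,n}{\ln(2/\varepsilon)}\cdot\frac{q^n}{\mathrm{Vol}_q(n,d-1)},$$
where $c>0$ depends only on $q$ and $\delta_0$. The previous constructions of linear codes give a factor of order at most $\varepsilon^2n+\ln n$. In particular, a factor of order $n/\ln n$ holds throughout the range. An example at the Plotkin point shows that, for infinitely many $n$, this uniform factor is optimal for linear codes.

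We also show that Bonferroni inequalities over a uniform generator matrix cannot give more than $2\lceil\varepsilon n\rceil$, under mild restrictions on $k$ and the number of terms. Finally, we raise the improvement for $[[n,0,d]]_q$ stabilizer codes from order $\sqrt n$ to order $n$.

## 1 Introduction

The bound of Gilbert [1] and Varshamov [2] is the standard measure of how large a code with a given minimum distance can be made. Let
$$\mathrm{Vol}_q(n,r)=\sum_{0\le i\le r}\binom ni(q-1)^i .$$
A union bound produces an $[n,k,d]_q$ linear code whenever the quantity
$$\frac{q^k-1}{q-1}\cdot\frac{\mathrm{Vol}_q(n,d-1)}{q^n}$$
is less than $1$. We call this quantity the *gain* of the parameters $(n,k,d)$.

For fixed $\delta=d/n<1-1/q$, Jiang and Vardy [3] and Vu and Wu [4] found nonlinear codes that exceed the GV bound by a factor of order $n$. Gaborit and Zémor [5] matched this with binary linear codes of rate $1/2$. For general linear codes, Hao, Huang, Livshyts and Tikhomirov [6] obtained gain of order $\sqrt n$. Yuan and Zhu [7] derived the same gain from Bonferroni inequalities and extended it to stabilizer codes.

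More recently, Yuan and Zhu [8] and, for $q=2$, Saglam [9] reached gain of order $n$. Both remove the light codewords of a random code with a single hyperplane. The quantum theorem of [8] assumes that the $q^2$-ary entropy satisfies $H_{q^2}(\delta)<1/2$. This leaves out the extremal self-dual codes.

All of these results keep $\delta$ away from $1-1/q$. Throughout the paper we write
$$\theta=1-\frac1q,\qquad 1\le d\le\theta n,\qquad d-1=(1-\varepsilon)\theta n,$$
so that $1/n<\varepsilon\le 1$. The factor in [9] is $(1/4-o(1))\ln\bigl(2^n/\mathrm{Vol}_2(n,d-1)\bigr)$, which has order $\varepsilon^2n$. The argument of [8] needs the light codewords to be linearly independent, so its gain is $O(k)=O(\varepsilon^2n+\ln n)$. It is natural to ask whether the improvement must fade at low rates, and how large it can be if it is required to hold at all distances at once.

### 1.1 Our Results

**A uniform improvement for linear codes.** Our main theorem replaces the factor $\varepsilon^2$ by $1/\ln(2/\varepsilon)$.

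**Theorem 1.1.** *Fix a prime power $q$ and $0<\delta_0<\theta$. There is $c>0$ such that, for all sufficiently large $n$ and all $d$ with $\delta_0n+1\le d\le\theta n$, an $[n,k,d]_q$ linear code exists whenever*
$$\frac{q^k-1}{q-1}\le\frac{c\,n}{\ln(2/\varepsilon)}\cdot\frac{q^n}{\mathrm{Vol}_q(n,d-1)}.$$

For example, if $\varepsilon=n^{-\gamma}$ with $0<\gamma<1/2$, the gain has order $n/\ln n$, whereas $\varepsilon^2n=n^{1-2\gamma}$. For fixed $\varepsilon$ the order in $n$ is that of [8, 9], and the improvement lies in the dependence on $\varepsilon$.

We outline the proof in the main case. All but $L\asymp\varepsilon^{-2}$ columns of the generator matrix are chosen at random. If the gain is $b$, about $b$ messages are then in danger of ending with weight below $d$. Each of them needs an extra weight of about $L^{-1/2}$ per remaining column. We show that one column can supply any small drifts whose squares sum to a small multiple of $\ell$, provided any $4\ell$ endangered messages are linearly independent. This holds with $\ell\asymp\varepsilon^2n/\ln L$. Hence $b$ can have order $\ell L\asymp n/\ln(2/\varepsilon)$.

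The columns are drawn from the square of a low-degree polynomial. This device comes from Tietäväinen's bound on the covering radius [10], and it also appears in decoded quantum interferometry [11]. The choices are guided by an exponential potential, as in Spencer's balancing games [12]. The last step is the hyperplane argument of [8, 9].

**Limits of the improvement.** Theorem 1.1 gives gain of order at least $n/\ln n$ for every $d$ in its range. No larger function of $n$ has this property.

**Theorem 1.2.** *Let $s\ge3$, $n=q^{s+1}+2$ and $d=(q-1)q^s+1$, so that $d\le\theta n$ and $\varepsilon=2/n$. Every $[n,k,d]_q$ linear code satisfies $(k-2)q^k<n$. Consequently, there is $C=C(q)$ such that the conclusion of Theorem 1.1 with $C$ in place of $c$ fails for all these $n$.*

The example lies at the Plotkin point. We do not know whether the logarithm is needed for larger $\varepsilon$, and we prove no upper bound on the gain at fixed $\delta$. We can, however, bound what the method of [7] is able to give.

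**Theorem 1.3.** *Let $n\ge25q^2$ and $\omega=(q^k-1)/(q-1)\ge n^3$. Let $G\in\mathbb F_q^{k\times n}$ be uniform, and let $N$ count the projective messages $m$ with $\mathrm{wt}(mG)<d$. If the gain is at least $2\lceil\varepsilon n\rceil$, then for every odd $t\le\omega/5$,*
$$\sum_{i=1}^t(-1)^{i-1}\,\mathbb E\binom Ni\ge1 .$$

The left side is the $t$-term Bonferroni bound on $\Pr[N\ge1]$. Thus, for small $\varepsilon$, Theorem 1.1 is out of reach of that method.

**Improvement for self-dual quantum codes.** The quantum bound also has an endpoint, where no logical qudit is left for the hyperplane argument to use. The gain known there has order $\sqrt n$ [7].

**Theorem 1.4.** *Fix a prime power $q$. There is $c>0$ such that, for all sufficiently large $n$, a pure $[[n,0,d]]_q$ stabilizer code exists whenever $\mathrm{Vol}_{q^2}(n,d-1)\le c\,n\,q^n$.*

### 1.2 Organization

Section 2 contains notation and two estimates for Hamming balls. Section 3 treats distances bounded away from the Plotkin point and proves Theorem 1.3. Section 4 gives the main construction. Section 5 completes the proof of Theorem 1.1 and proves Theorem 1.2. Section 6 proves Theorem 1.4.

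## 2 Preliminaries

An $[n,k,d]_q$ code is a $k$-dimensional subspace of $\mathbb F_q^n$ with minimum distance at least $d$. Let $W_k$ be the set of vectors in $\mathbb F_q^k$ whose first nonzero entry is $1$, and let $\omega_k=|W_k|=(q^k-1)/(q-1)$. A set of vectors is *$t$-independent* if each of its subsets of size at most $t$ is linearly independent.

We write $B_q(n,r)$ for the Hamming ball of radius $r$, and
$$F_n(r)=\mathrm{Vol}_q(n,r)/q^n=\Pr[\mathrm{Bin}(n,\theta)\le r].$$
The gain is therefore $\omega_kF_n(d-1)$. A binomial median is at most the ceiling of the mean, so $F_n(\lceil\theta n\rceil)\ge1/2$.

We use two inequalities of Hoeffding [13]:

- If $\xi$ takes values in an interval of length $1$, then $\mathbb Ee^{s\xi}\le e^{s\mathbb E\xi+s^2/8}$.
- Consider a sum of at most $n$ terms in $[-1,1]$, which are either independent or sampled without replacement from a fixed list. It deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2n)}$.

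**Lemma 2.1.** *Let $r=(1-\eta)\theta n$ be an integer with $0<\eta<1$, and let $y\ge0$.*

1. *$F_n(r-y)\le e^{-\eta y}F_n(r)$.*
2. *If $n^{-1/2}\le\eta\le1/(8q)$, then $F_n(r+y)\le e^{C_0\eta y}F_n(r)$, where $C_0=e^{8q}+8q$.*

*Proof.* We may assume that $y$ is an integer. Put $P_j=\Pr[\mathrm{Bin}(n,\theta)=j]$. For $j=(1-x)\theta n$,
$$\rho_j:=\frac{P_{j-1}}{P_j}=\frac{1-x}{1+(q-1)x+q/n},$$
and this ratio increases with $j$. For $j\le r$ we have $\rho_j\le1-\eta$, so $F_n(j-1)\le(1-\eta)F_n(j)$. This proves (1).

For (2), let $r-1/\eta\le j\le r$. Then $x\le3\eta$, so $\rho_j\ge1-4q\eta\ge e^{-8q\eta}$. Hence $P_{r-i}\ge e^{-8q}P_r$ for $0\le i\le1/\eta$, which gives $P_r\le e^{8q}\eta F_n(r)$. Since $\rho_j$ increases, we also have $P_{r+i}\le e^{8q\eta i}P_r$. Therefore
$$F_n(r+y)\le\bigl(1+e^{8q}\eta y\,e^{8q\eta y}\bigr)F_n(r)\le e^{C_0\eta y}F_n(r).\qquad\square$$

The next lemma is a version of the key estimate of [7], with explicit dependence on the radius.

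**Lemma 2.2.** *Let $r=(1-\eta)\theta n$ be an integer with $0<\eta<1$. Let $u,v$ be independent and uniform in $B_q(n,r)$. For every $x\in\mathbb F_q^n$,*
$$\Pr[x+u+v\in B_q(n,r)]\le p(n,\eta):=10\exp\bigl(-\eta^2(1-\eta)^2n/1600\bigr).$$

*Proof.* Put $h(z)=1-\mathrm{wt}(z)/(\theta n)\in[-1,1]$, so that the ball is $\{h\ge\eta\}$. Let $\tau=\eta(1-\eta)/7$. By Lemma 2.1(1), each of $h(u)$ and $h(v)$ exceeds $\eta+\tau$ with probability at most $e^{-\tau^2n/2}$.

Fix $z$ and condition on $\mathrm{wt}(u)=j$. We generate $u$ by choosing independent uniform nonzero symbols $y_1,\dots,y_n$ and keeping a uniform set of $j$ of them. Set $\zeta_i=1$ if $z_i=0$, set $\zeta_i=-1$ if $y_i=-z_i$, and set $\zeta_i=0$ otherwise. Then
$$\mathrm{wt}(z+u)=\mathrm{wt}(z)+\sum_{i\in\mathrm{supp}(u)}\zeta_i,\qquad \mathbb E\sum_{i=1}^n\zeta_i=n\,h(z).$$
So $h(z+u)$ has mean $h(z)h(u)$. Apply Hoeffding's inequality with deviation $\tau n/4$, first to the full sum and then to the sample. This gives
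$$\Pr\bigl[|h(z+u)-h(z)h(u)|>\tau\bigr]\le4e^{-\tau^2n/32}.$$

Use this bound for the pair $(x,u)$ and then for the pair $(x+u,v)$. Except with probability $10e^{-\tau^2n/32}\le p(n,\eta)$, we obtain $|h(x+u)|\le\eta+2\tau$ and
$$h(x+u+v)\le(\eta+2\tau)(\eta+\tau)+\tau\le\eta^2+6\tau<\eta.\qquad\square$$

## 3 An Initial Improvement and the Limit of Bonferroni Inequalities

As a warm-up, we recall the argument of [8, 9] in the form needed later.

**Lemma 3.1.** *Let $G\in\mathbb F_q^{k\times n}$ be uniform, let $r=(1-\eta)\theta n$ be an integer with $0<\eta<1$, and put $M=\omega_kF_n(r)$. For every integer $t\ge1$ and real $z\ge1$, the set $\{m\in W_k:\mathrm{wt}(mG)\le r\}$ fails to be $t$-independent with probability at most $p(n,\eta)\,z^te^{qM/z}$.*

*Proof.* A minimal dependent subset consists of $j\ge2$ independent messages and one combination of them with all coefficients nonzero. There are at most $(q\omega_k)^j/j!$ such configurations.

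The images of the $j$ independent messages are independent and uniform, and the ball is invariant under nonzero scalars. By Lemma 2.2, all $j+1$ images lie in the ball with probability at most $F_n(r)^jp(n,\eta)$. Finally, $\sum_{j\le t}(qM)^j/j!\le z^te^{qM/z}$. $\square$

**Lemma 3.2.** *Let $G\in\mathbb F_q^{(k+1)\times n}$. If $\{m\in W_{k+1}:\mathrm{wt}(mG)<d\}$ is linearly independent, then an $[n,k,d]_q$ code exists.*

*Proof.* Choose a linear functional equal to $1$ on this set. Every nonzero message in its kernel has an image of weight at least $d$. $\square$

**Corollary 3.3.** *Fix $\varepsilon_0,\delta_0>0$. There is $c>0$ such that, for large $n$ and $\varepsilon_0\le\varepsilon\le1-\delta_0$, an $[n,k,d]_q$ code exists whenever $\omega_kF_n(d-1)\le cn$.*

*Proof.* Apply Lemma 3.1 in dimension $k+1$ with $r=d-1$, $z=1$ and $t=k+2$. Here $M\le(q+1)cn$, so the failure probability is below $1$ for small $c$. Now use Lemma 3.2. $\square$

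We next show where truncated inclusion–exclusion stops.

*Proof of Theorem 1.3.* Define $\varphi(0)=0$ and $\varphi(N)=\binom{N-1}t$ for $N\ge1$. Since $t$ is odd,
$$\sum_{i=1}^t(-1)^{i-1}\binom Ni=\mathbf 1[N\ge1]+\varphi(N).$$
It is therefore enough to show that $\mathbb E\varphi(N)\ge1$. The function $\varphi$ is convex and nondecreasing on the nonnegative integers. Let $b=\mathbb EN$, which is the gain. If $t<\lfloor b\rfloor$, Jensen's inequality gives $\mathbb E\varphi(N)\ge\varphi(\lfloor b\rfloor)\ge1$.

Otherwise $t\ge2s$, where $s=\lceil\varepsilon n\rceil$. With probability $q^{-ks}$, the last $s$ columns of $G$ vanish. Since $\theta(n-s)\le d-1$, the conditional mean of $N$ on this event is at least $\omega/2$. Put $M=\lfloor\omega/2\rfloor-1\ge2\omega/5$, so that $2s\le t\le M/2$. Jensen's inequality now gives
$$\mathbb E\varphi(N)\ge q^{-ks}\binom Mt\ge q^{-ks}\Bigl(\frac M{2s}\Bigr)^{2s}\ge\Bigl(\frac{q^k}{(5qs)^2}\Bigr)^s\ge1 .$$
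The last step uses $q^k\ge n^3\ge(5qs)^2$. $\square$

## 4 A General Improvement at Low Rates

In the previous section every column was uniform. We now choose the last columns to help many messages at once. For a message $m$ and a column $g$, let
$$\xi_m(g)=\theta-\mathbf 1[m\cdot g\ne0].$$
This is the amount by which the new coordinate falls short of its average weight.

**Lemma 4.1.** *Let $\ell\ge1$ and let $\mathcal A\subseteq W_k$ be $4\ell$-independent. Suppose that $0\le\beta_m\le\beta^*\le1/(3q^2)$ for $m\in\mathcal A$, and that $\sum_{m\in\mathcal A}\beta_m^2\le\ell/(9q^2)$. Then there is a distribution $\nu$ on $\mathbb F_q^k$ with*
$$\mathbb E_\nu\xi_m\le-\beta_m\quad(m\in\mathcal A),\qquad \mathbb E_\nu\xi_m\le9q\beta^*\quad(m\in W_k\setminus\mathcal A).$$

*Proof.* Expectations and $L^2$ norms without a subscript refer to uniform $g$. Let $f_m=-q\xi_m/\sqrt{q-1}$. Then $\mathbb Ef_m=0$, $\mathbb Ef_m^2=1$ and $|f_m|\le\sqrt q$. Put $\gamma_m=3q\beta_m$, so that $\gamma_m\le1/q$ and $\sum\gamma_m^2\le\ell$. Define
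$$P=\sum_{S\subseteq\mathcal A,\ |S|\le\ell}\ \prod_{m\in S}\gamma_mf_m,$$
and let $\nu$ be proportional to $P^2$.

Fix $x\in\mathcal A$ and write $P=P_0+\gamma_xf_xP_1$. Here $P_0$ and $P_1$ are the corresponding sums over $S\subseteq\mathcal A\setminus\{x\}$, with $|S|\le\ell$ and $|S|\le\ell-1$ respectively. Let $e_j$ be the $j$-th elementary symmetric polynomial in $(\gamma_m^2)_{m\in\mathcal A\setminus\{x\}}$, and put $Z_j=e_0+\dots+e_j$.

Any $2\ell+1$ of the forms $m\cdot g$ with $m\in\mathcal A$ are independent and uniform. Hence
$$\|P_0\|^2=Z_\ell,\qquad\|f_xP_1\|^2=Z_{\ell-1},\qquad\|P\|^2=Z_\ell+\gamma_x^2Z_{\ell-1},$$
and
$$\mathbb E[P^2f_x]=\bigl(2\gamma_x+\gamma_x^2\,\mathbb Ef_x^3\bigr)Z_{\ell-1}\ge\gamma_xZ_{\ell-1}.$$
Since $\ell e_\ell\le e_{\ell-1}\sum\gamma_m^2$, we have $Z_\ell\le2Z_{\ell-1}$. It follows that $\mathbb E_\nu f_x\ge\gamma_x/3$, and so $\mathbb E_\nu\xi_x\le-\beta_x$.

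Now let $y\in W_k\setminus\mathcal A$. If $y$ is not spanned by any $2\ell$ or fewer elements of $\mathcal A$, then $f_y$ is independent of each monomial of $P^2$. In that case $\mathbb E_\nu f_y=0$.

Otherwise, take such a representation of $y$ and let $x$ occur in it with a nonzero coefficient. By $4\ell$-independence, $y$ is not spanned by $2\ell$ or fewer elements of $\mathcal A\setminus\{x\}$. Thus $\mathbb E[P_0^2f_y]=0$, and the Cauchy–Schwarz inequality gives
$$|\mathbb E[P^2f_y]|\le\sqrt q\,\bigl(2\gamma_x\|P_0\|\,\|f_xP_1\|+\gamma_x^2\|f_xP_1\|^2\bigr)\le3\sqrt q\,\gamma_x\|P\|^2 .$$
Therefore $|\mathbb E_\nu\xi_y|\le3\gamma_x\le9q\beta^*$. $\square$

We now introduce the potential. Put
$$\alpha=\frac1{24C_0},\qquad\psi(u)=\min\{e^u,e^{\alpha u}\},\qquad C_\alpha=\sup_u\frac{(u+6/\alpha)_+^2}{\psi(u)}<\infty,$$
where $x_+=\max\{x,0\}$.

**Lemma 4.2.** *Let $\sigma\ge2$, $Y\in\mathbb R$ and $u=Y/\sqrt\sigma$. Suppose that $\xi$ takes values in an interval of length $1$ and $\mathbb E\xi\le-(u+6/\alpha)_+/\sqrt\sigma$. Then*
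$$\mathbb E\Bigl[(\sigma-1)^{-2}\,\psi\Bigl(\frac{Y+\xi}{\sqrt{\sigma-1}}\Bigr)\Bigr]\le\sigma^{-2}\psi(u).$$

*Proof.* It suffices to prove the inequality with $\psi(u)$ replaced by $e^{\lambda u}$, for each $\lambda\in\{\alpha,1\}$. By Hoeffding's inequality, the logarithm of the ratio of the two sides is at most
$$\frac\lambda{\sqrt{\sigma-1}}\Bigl(\frac{2/\lambda+\lambda/8}{\sqrt{\sigma-1}}+\frac u{\sqrt\sigma+\sqrt{\sigma-1}}+\mathbb E\xi\Bigr).$$
We have $2/\lambda+\lambda/8\le17/(8\alpha)$ and $\sqrt\sigma+\sqrt{\sigma-1}\le(1+\sqrt2)\sqrt{\sigma-1}$. So the bracket is at most
$$\frac{u+6/\alpha}{\sqrt\sigma+\sqrt{\sigma-1}}+\mathbb E\xi\le0.\qquad\square$$

We are ready for the main case of Theorem 1.1.

**Theorem 4.3.** *There are $\varepsilon_0,c_1,C_1>0$, depending only on $q$, with the following property. If $n$ is large, $\varepsilon\le\varepsilon_0$ and $\varepsilon^2n\ge C_1\ln n$, then an $[n,k,d]_q$ code exists whenever $\omega_kF_n(d-1)\le c_1n/\ln(2/\varepsilon)$.*

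*Proof.* We build a $(k+1)\times n$ matrix that satisfies the hypothesis of Lemma 3.2. Write $W=W_{k+1}$ and $b=|W|F_n(d-1)$. The letter $C$ denotes constants depending only on $q$. We choose $\varepsilon_0$ small, then an auxiliary constant $c_2\le1/4$ small, then $C_1$ large, and finally $c_1$ small.

**Step 1: parameters.** Let $L$ be the largest multiple of $q$ not exceeding $(6C_0\varepsilon)^{-2}$. Set
$$\sigma_0=\lceil L^{1/4}\rceil,\qquad T=L+\sigma_0,\qquad U=\frac2\alpha\ln T,\qquad\beta^*_\sigma=\frac{U+6/\alpha}{\sqrt\sigma},$$
$$D_\sigma=\sum_{j=\sigma_0+1}^\sigma\Bigl(\frac{9q\beta_j^*}{\sqrt T}+\frac1{8T}\Bigr),\qquad R=2D_T+4\ln T,\qquad\ell=\Bigl\lfloor\frac{c_2\varepsilon^2n}{\ln L}\Bigr\rfloor .$$
For small $\varepsilon_0$ we have
$$(12C_0\varepsilon)^{-2}\le L\le T\le2L,\qquad R\le C\ln L,\qquad\beta^*_\sigma\le\frac1{3q^2}\quad(\sigma\ge\sigma_0).$$

For large $C_1$ we have $L\le n/2$ and $\ell\ge1$. Hence $\ell L\ge c_2n/(C\ln(2/\varepsilon))$. Since $b\le(q+1)c_1n/\ln(2/\varepsilon)$, a small enough $c_1$ ensures that
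$$b\le\frac{\ell L}{180q^2C_\alpha}.\tag{1}$$

**Step 2: the random columns.** Put $n'=n-L$ and $w=d-1-\theta L$. Then $w$ is an integer, and $w=(1-\eta)\theta n'$ with $\eta=\varepsilon n/n'\in[\varepsilon,2\varepsilon]$. Moreover,
$$F_n(d-1)\ge F_{n'}(w)F_L(\theta L)\ge F_{n'}(w)/2 .$$
Choose $G'\in\mathbb F_q^{(k+1)\times n'}$ uniformly, and let $Y_m=w-\mathrm{wt}(mG')$. Our parameters satisfy $2\alpha\le\eta\sqrt T\le1/(2C_0)$. So Lemma 2.1 gives
$$\sum_{m\in W}\Pr\bigl[Y_m\ge x\sqrt T\bigr]\le\begin{cases}2b\,e^{-2\alpha x},&x\ge0,\\ 2b\,e^{-x/2},&x\le0.\end{cases}\tag{2}$$

Define
$$\mathcal A=\{m\in W:Y_m\ge-R\sqrt T\},\qquad\mathcal A^+=\{m\in W:Y_m\ge-L\},\qquad t_0=\lfloor\ell/\sqrt L\rfloor .$$
We claim that $G'$ can be chosen with the following three properties.

- (a) The set $\mathcal A$ is $4\ell$-independent.
- (b) The set $\mathcal A^+$ is $t_0$-independent.
- (c) The following bound holds:
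$$\Phi_T:=T^{-2}\sum_{m\in\mathcal A}\psi\bigl(Y_m/\sqrt T\bigr)+\sum_{m\in W\setminus\mathcal A}e^{Y_m/\sqrt T+D_T}\le\frac{20b}{T^2}.$$

For (a) and (b), let $0\le y\le\varepsilon n/4$. The radius $w+\lfloor y\rfloor$ equals $(1-\eta')\theta n'$ for some $\eta'\in[\varepsilon/2,2\varepsilon]$. Apply Lemma 3.1 with $z=Le^{y/(2\sqrt T)}$. By (2) and (1), we have $qM/z\le2qb/L\le\ell$. So $\{m:Y_m\ge-y\}$ fails to be $t$-independent with probability at most
$$10\exp\Bigl(-\frac{\varepsilon^2n}{C}+t\Bigl(\frac y{2\sqrt T}+\ln L\Bigr)+\ell\Bigr).\tag{3}$$

For (a), take $t=4\ell$ and $y=R\sqrt T$. This value is allowed, since $y\le C\varepsilon^{-1}\ln n\le\varepsilon n/4$ for large $C_1$.

Property (b) is vacuous if $t_0=0$. Otherwise take $t=t_0$ and $y=L$. This value is allowed, since $L\le\ell\sqrt L\le c_2\varepsilon n$.

In both cases the positive terms in the exponent of (3) sum to at most $C\ell\ln L\le Cc_2\varepsilon^2n$. For small $c_2$, each failure probability therefore tends to zero.

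For (c), we integrate (2):
$$\mathbb E\sum_{m\in W}\psi\bigl(Y_m/\sqrt T\bigr)\le2b\Bigl(\int_{-\infty}^0e^{x/2}\,dx+\int_0^\infty\alpha e^{-\alpha x}\,dx\Bigr)=6b,$$
$$\mathbb E\sum_{m\in W\setminus\mathcal A}e^{Y_m/\sqrt T}\le2b\int_{-\infty}^{-R}e^{x/2}\,dx=4b\,e^{-D_T}T^{-2}.$$
Thus $\mathbb E\Phi_T\le10b/T^2$, and (c) holds with probability at least $1/2$. This proves the claim. From now on $G'$, $\mathcal A$ and $\mathcal A^+$ are fixed.

**Step 3: the remaining columns.** A clock $\sigma$ runs from $T$ down to $\sigma_0$. Each of the $L$ steps appends a column $g$ and replaces $Y_m$ by $Y_m+\xi_m(g)$. At the end, $Y_m=d-1-\mathrm{wt}(mG)$, where $G$ is the full matrix.

At time $\sigma$, each message has a potential $\phi_m$, defined as follows.

- If $m\in\mathcal A$, then $\phi_m=\sigma^{-2}\psi(Y_m/\sqrt\sigma)$ up to and including the first time at which $Y_m>U\sqrt\sigma$. At that time $m$ is *abandoned*, and $\phi_m$ keeps its value from then on. This value is at least $T^{-2}e^{\alpha U}=1$.
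- If $m\notin\mathcal A$, then $\phi_m=\exp(Y_m/\sqrt T+D_\sigma)$.

Let $\Phi_\sigma=\sum_m\phi_m$, which agrees with (c) at time $T$. We show by induction that the columns can be chosen so that $\Phi_\sigma\le20b/T^2$ at all times.

Suppose this bound holds at a time $\sigma>\sigma_0$. Put $\beta_m=0$ for abandoned messages, and for the other $m\in\mathcal A$ put
$$\beta_m=\frac{(Y_m/\sqrt\sigma+6/\alpha)_+}{\sqrt\sigma}.$$
Then $\beta_m\le\beta^*_\sigma$. By the definition of $C_\alpha$ and by (1),
$$\sum_{m\in\mathcal A}\beta_m^2\le C_\alpha\,\sigma\,\Phi_\sigma\le\frac{20C_\alpha b}T\le\frac\ell{9q^2}.$$

By (a), Lemma 4.1 applies. Draw the next column from the resulting distribution $\nu$. For $m\in\mathcal A$, the potential $\phi_m$ does not increase in expectation, by Lemma 4.2. The same is true for $m\notin\mathcal A$, because
$$\mathbb E_\nu e^{\xi_m/\sqrt T}\le\exp\Bigl(\frac{9q\beta^*_\sigma}{\sqrt T}+\frac1{8T}\Bigr)=e^{D_\sigma-D_{\sigma-1}}.$$
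Some column therefore gives $\Phi_{\sigma-1}\le\Phi_\sigma$, and we append it.

**Step 4: the last hyperplane.** A message with $\mathrm{wt}(mG)<d$ ends with $Y_m\ge0$. Its final potential is then at least $\sigma_0^{-2}$, whether or not it lies in $\mathcal A$ or was abandoned. By (1), the number of such messages is at most
$$\frac{20b\,\sigma_0^2}{T^2}\le\frac{80b}{L^{3/2}}\le\frac\ell{\sqrt L}.$$
Being an integer, this number is at most $t_0$.

Each step raises $Y_m$ by less than $1$, so all these messages lie in $\mathcal A^+$. By (b) they are linearly independent. Lemma 3.2 completes the proof. $\square$

## 5 Reaching the Plotkin Point

When $\varepsilon^2n=O(\ln n)$, the required codes have polynomial size, and classical algebraic constructions suffice. We record two of them for arbitrary lengths.

The first uses Weil's bound [14, Theorem 5.38]. It states that $|\sum_{x\in\mathbb F_Q}\chi(f(x))|\le(\deg f-1)\sqrt Q$ for every nontrivial additive character $\chi$ and every polynomial $f$ of positive degree coprime to $Q$.

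**Lemma 5.1.** *For $n\ge q$, there is a $k\times n$ matrix under which every nonzero message has weight at least $\theta n-C(1+k/\ln n)\sqrt n$, where $C$ depends only on $q$.*

*Proof.* Let $Q=q^s$ with $s\ge1$, and let $j=\lceil k/s\rceil$. There are at least $j$ exponents in $[1,2j]$ coprime to $q$. Embed $\mathbb F_q^k$ linearly in the $\mathbb F_Q$-span of the corresponding monomials, and map $f$ to $(\mathrm{Tr}_{\mathbb F_Q/\mathbb F_q}f(x))_{x\in\mathbb F_Q}$. By Weil's bound, every nonzero message has weight at least $\theta Q-2j\sqrt Q$.

Juxtapose these blocks according to the base-$q$ expansion of $n$, using zero columns for the units digit. The total shortfall from $\theta n$ is at most
$$q+2q\sum_{1\le s\le\log_qn}\Bigl(\frac ks+1\Bigr)q^{s/2}\le C\Bigl(1+\frac k{\ln n}\Bigr)\sqrt n.\qquad\square$$

The second construction is that of Solomon and Stiffler [15].

**Lemma 5.2.** *If $n\ge qk\omega_k$, there is an $[n,k]_q$ code with minimum distance at least $\theta n$.*

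*Proof.* Let $r=\lceil n/\omega_k\rceil\ge qk$. Since $\omega_{i+1}=q\omega_i+1$, we can write $r\omega_k-n=\sum_{1\le i<k}a_i\omega_i$ with integers $0\le a_i\le q$. Take $r$ copies of $W_k$ as columns. For each $i$, delete $a_i$ copies of the points of an $i$-dimensional subspace. This is possible because $\sum a_i\le r$.

A nonzero message has weight $\theta\omega_k+1/q$ on each copy of $W_k$. It has weight at most $\theta\omega_i+1/q$ on each deleted subspace of dimension $i$. Its total weight is therefore at least $\theta n+(r-\sum a_i)/q\ge\theta n$. $\square$

*Proof of Theorem 1.1.* Take $\varepsilon_0$ and $C_1$ from Theorem 4.3, and assume $c\le1$. If $\varepsilon\ge\varepsilon_0$, use Corollary 3.3. If $\varepsilon<\varepsilon_0$ and $\varepsilon^2n\ge C_1\ln n$, use Theorem 4.3. Two cases remain, separated by a constant $C_2\ge1$ that is chosen below.

Suppose first that $C_2\le\varepsilon^2n<C_1\ln n$. Lemma 2.1(2) and $F_n(\lceil\theta n\rceil)\ge1/2$ give $F_n(d-1)\ge n^{-O(1)}$. The hypothesis then forces $k=O(\ln n)$. By Lemma 5.1, there is a code of dimension $k$ and distance at least $\theta n-C_3\sqrt n$, where $C_3$ depends only on $q$ and $C_1$. We take $C_2=(2C_3+2)^2$. This distance is then at least $\theta n-\varepsilon\theta n+1=d$.

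Suppose finally that $\varepsilon^2n<C_2$. By the central limit theorem, $F_n(d-1)$ is bounded below by a positive constant. Also $\ln(2/\varepsilon)\ge\frac13\ln n$. Hence $\omega_k=O(cn/\ln n)$ and $k=O(\ln n)$. For small $c$ we get $qk\omega_k\le n$, and Lemma 5.2 applies. $\square$

*Proof of Theorem 1.2.* The Griesmer bound [16] states that an $[n,k,d]_q$ linear code has $n\ge\sum_{i=0}^{k-1}\lceil d/q^i\rceil$. For $k\le s+1$, it reads
$$q^{s+1}+2\ge q^{s+1}-q^{s+1-k}+k .$$
Equivalently, $(k-2)q^k\le q^{s+1}<n$. This fails for $k=s+1$. Passing to a subcode shows that larger $k$ is impossible as well.

Let $k$ be the least integer with $(k-2)q^k\ge n$. No $[n,k,d]_q$ code exists. On the other hand, the gain of these parameters is at most $\omega_k=O(n/\ln n)$, and $\ln(2/\varepsilon)=\ln n$. $\square$

**Remark 5.3.** If $q$ divides $n$, the Plotkin bound [16] limits every code of distance $\theta n$ to $qn$ words. So even for nonlinear codes, an improvement that is uniform in $d$ has order at most $n$.

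## 6 Extending to Self-Dual Quantum Codes

Equip $\mathbb F_q^{2n}$ with its standard symplectic form $\langle\cdot,\cdot\rangle$. Let $B$ be the ball of symplectic radius $d-1$, so that $|B|=\mathrm{Vol}_{q^2}(n,d-1)$. A self-dual subspace $\mathcal C$ with $\mathcal C\cap B=\{0\}$ defines a pure $[[n,0,d]]_q$ stabilizer code [17].

For Theorem 1.4 we may take the largest $d$ with $|B|\le cnq^n$. Then $d/n$ tends to the root of $H_{q^2}(\delta)=1/2$ in $(0,1-q^{-2})$. Consecutive volumes have bounded ratio there, so $|B|\ge q^n$ for large $n$.

Let $v_1,v_2,\dots$ be independent and uniform in $B$, with law $\mu$. By Lemma 2.2 over $\mathbb F_{q^2}$, there is $0<\kappa\le\ln q$, depending only on $q$, such that
$$\Pr[x+v_1+v_2\in B]\le p:=e^{-\kappa n}\qquad\text{for all }x.\tag{4}$$
Let $t$ be the largest odd integer with $q^t\le p^{-1/40}$. Thus $t=\Theta(n)$.

The following lemma uses the character expansion from the revised version of [7], where tuples of length $O(\sqrt n)$ are counted.

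**Lemma 6.1.** *For large $n$ and $\ell\le t$, the probability $\Gamma_\ell$ that $v_1,\dots,v_\ell$ are pairwise orthogonal is $(1\pm p^{1/6})\,q^{-\binom\ell2}$.*

*Proof.* Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Then
$$q^{\binom\ell2}\Gamma_\ell=\sum_A\mathbb E\,\chi\Bigl(\sum_{i<j}A_{ij}\langle v_i,v_j\rangle\Bigr),$$
where $A$ ranges over alternating $\ell\times\ell$ matrices. The term $A=0$ equals $1$.

For $A\ne0$, choose disjoint sets $I,J$ of the largest common size $s\ge1$ such that $A_{I,J}$ is invertible. By maximality, $A_{ij}=A_{i,J}A_{I,J}^{-1}A_{I,j}$ for distinct $i,j\notin I\cup J$. So the rows in $I\cup J$ determine $A$. It follows that at most $(\ell^2q^{2\ell})^s$ matrices have a given value of $s$.

Fix the vectors with indices outside $I\cup J$. The expectation then takes the form $\sum_Xg(X)\widehat{g'}(X)$ on $(\mathbb F_q^{2n})^s$. Here $|g|,|g'|\le\mu^{\otimes s}$, and the unnormalized Fourier transform is taken with respect to the nondegenerate pairing $\sum_{i\in I,j\in J}A_{ij}\langle v_i,v_j\rangle$.

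By (4), $\|\mu*\mu\|_2^2=\Pr[v_1+v_2=v_3+v_4]\le p/|B|$. Parseval's identity gives
$$\|\widehat{g'}\|_4^4=q^{2ns}\|g'*g'\|_2^2\le(q^{2n}p/|B|)^s .$$
By Hölder's inequality, the expectation has absolute value at most
$$\|g\|_{4/3}\,\|\widehat{g'}\|_4\le\bigl(q^{2n}p/|B|^2\bigr)^{s/4}\le p^{s/4}.$$
The total error is at most $\sum_{s\ge1}(\ell^2q^{2\ell}p^{1/4})^s\le p^{1/6}$. $\square$

*Proof of Theorem 1.4.* Let $\mathcal C$ be a uniform self-dual subspace, and let $\mathcal S$ be the set of projective points in $\mathcal C\cap B$. Let $I_\ell$ count the linearly independent $\ell$-subsets of $\mathcal S$. Let $J_\ell$ count those among them whose span contains a further point of $\mathcal S$.

We use a Bonferroni inequality restricted to independent sets, in the spirit of Whitney's broken circuits [18]:
$$\mathbf 1[\mathcal S=\emptyset]\ge\sum_{\ell=0}^t(-1)^\ell I_\ell-\sum_{\ell=0}^tJ_\ell.\tag{5}$$
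This is clear when $\mathcal S=\emptyset$. Otherwise fix $x\in\mathcal S$. Pair each independent set $X\ni x$ of size at most $t$ with $X\setminus\{x\}$. The signs in each pair cancel. An unpaired set either has odd size $t$, or spans $x$ without containing it. This proves (5).

Call $(v_1,\dots,v_\ell)$ *exceptional* if some $v_i$ is zero, or if some combination with at least two nonzero coefficients lies in $B$. All dependent tuples are exceptional, and so are the tuples representing sets counted by $J_\ell$.

For a fixed combination, condition on all vectors except two with nonzero coefficients, and apply (4). By Lemma 6.1, a tuple is both pairwise orthogonal and exceptional with probability at most
$$q^\ell p\,\Gamma_{\ell-2}+\ell\,\Gamma_{\ell-1}/|B|\le4q^{3\ell}p\,q^{-\binom\ell2}\le p^{1/2}q^{-\binom\ell2}.$$
The first term is omitted when $\ell=1$.

There are $\prod_{i=1}^n(q^i+1)$ self-dual subspaces of $\mathbb F_q^{2n}$. So a fixed self-orthogonal subspace of dimension $\ell\le t$ lies in $\mathcal C$ with probability
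$$\prod_{i=n-\ell+1}^n(q^i+1)^{-1}=\bigl(1-O(p^{1/2})\bigr)\,q^{-n\ell+\binom\ell2}.$$

Put $b=|B|/((q-1)q^n)\le cn$. Each independent $\ell$-set of points is represented by $\ell!\,(q-1)^\ell$ tuples. Hence
$$\mathbb EI_\ell=(1\pm2p^{1/6})\frac{b^\ell}{\ell!},\qquad\mathbb EJ_\ell\le p^{1/6}\frac{b^\ell}{\ell!}.$$
Taking expectations in (5) gives
$$\Pr[\mathcal S=\emptyset]\ge e^{-b}-\frac{b^{t+1}}{(t+1)!}-3p^{1/6}e^b .$$
For small $c$ we have $b\le(t+1)/e^2$, so the middle term is at most $e^{-(t+1)}$. Since $t=\Theta(n)$ and $p=e^{-\kappa n}$, the right side is positive when $c$ is small and $n$ is large. $\square$
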